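# Small Induced Subgraphs Preserve the Harmonic Solution at Every Vertex

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many unlabeled examples does the harmonic solution (HS) really need? We prove that every weighted graph has a vertex-weighted induced subgraph on $\tilde O(\kappa/\delta^2)$ unlabeled vertices from which the HS is recovered within $\delta$ at every vertex, including the discarded ones. Here $\kappa$ depends only on one-step transition probabilities. It is at most $n/d_{\min}$ in unweighted graphs and is bounded by a covering number of the data for the Gaussian kernel. We assume no manifold, regularization, or spectral gap. The size is optimal in the worst case up to logarithmic factors, and the subgraph is found in nearly linear time without reading the labels. We also give conditions under which a uniform sample suffices, and analyze the greedy subgraphs of Ganu and Kveton.

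## 1. INTRODUCTION

Graph-based semi-supervised learning propagates a few labels through many unlabeled examples [18]. Most of these examples look redundant. Ganu and Kveton [7] therefore proposed to compute the HS on a small induced subgraph, and measured the error in the max norm, because this norm certifies individual predictions. They left open how large the subgraph must be and how to keep its size bounded. Their subgraphs are designed to contain all confident vertices, so they cannot be small when most predictions are confident.

We show that a small subgraph exists in great generality once its vertices may carry multiplicities. For instance, in any unweighted graph with minimum degree $d_{\min}$, it suffices to keep

$$O\!\left(\frac{n}{d_{\min}}\cdot\frac{\log^2 n}{\delta^2}\right)$$

unlabeled vertices. We solve for the HS on the subgraph and label each discarded vertex by averaging over its retained neighbors. All predictions are then within $\delta$ of those on the entire graph.

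Up to logarithms, this many vertices can be needed just to estimate one averaging step. The HS may compose polynomially many such steps, and its value may hinge on a few rare edges. Our main result, Theorem 1, says that these two difficulties cost only logarithmic factors. To our knowledge, no max-norm guarantee of this kind was known for general graphs.

Section 2 reviews earlier work. Section 3 proves the main theorem and a nearly matching lower bound. Section 4 applies the analysis to similarity graphs and uniform samples. Section 5 returns to the greedy method of [7].

Our notation follows [7]. There are $n\ge3$ vertices, split into a labeled set $l$ and an unlabeled set $u$, and there are $c$ classes. The weights satisfy $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$, and $d_i=\sum_j w_{ij}$. Every vertex has a path to $l$. The letter $C$ denotes a sufficiently large absolute constant.

## 2. RELATED WORK

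The HS assigns to each vertex a vector $\mathbf f^*_i\in[0,1]^c$. It is the class indicator on $l$ and satisfies $\sum_j w_{ij}(\mathbf f^*_i-\mathbf f^*_j)=0$ on $u$ [18]. Regularization by $\gamma$ is a special case: add to $l$ a *sink* with value $\mathbf 0$, joined to each unlabeled vertex with weight $\gamma$.

### 2.1 Subgraphs and quantization

An *$\varepsilon$-subgraph* [7] is an induced subgraph that contains $l$ and all neighbors of its *core*, the vertices whose confidence $\|\mathbf f_i\|_\infty$ on the subgraph exceeds $\varepsilon$. Proposition 1 of [7] asserts that no other vertex has confidence above $\varepsilon$ on the entire graph.

That assertion is false as stated, and we do not use it. Take labeled vertices $1,2$ of different classes, an edge $a1$ of weight 2, and unit edges $a2,z1,zb,b2,oa,ob$. Without $o$, the vertices $a,b,z$ all have confidence $2/3$, so we have a $\frac23$-subgraph. With $o$, the confidence of $z$ is $19/27>2/3$.

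Our multiplicities are those of graph quantization [17]. The error bound there needs regularization and scales as $\gamma^{-2}$ times the perturbation of the Laplacian. Our rule for discarded vertices is the induction formula of [6].

For random geometric graphs with bandwidth $h$ in dimension $d$, the max-norm bounds of [3] need a smooth density and $nh^{d+2}\gg\log n$. Homogenization reaches much sparser graphs, for Poisson point clouds [1]. Neither approach applies to arbitrary graphs.

### 2.2 Sparsification

Spectral sparsifiers [13], and their uses in semi-supervised learning [2], remove edges and keep all vertices. Approximate elimination [9] and subspace sparsification [10] remove vertices, but create new edges or contract old ones, and their guarantees concern quadratic forms. Vertex samples are known to preserve connectivity [4] and clustering objectives [8].

We borrow several ideas. Leverage scores and their fast estimation come from [13], and repeated halving from [5]. Martingale analyses of graph reduction appear in [9, 10]. Separating inverse degrees from the rest of the inverse Laplacian follows [11]. Inequality (7) below is a logarithmic energy estimate of the kind used in [12].

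## 3. INFERENCE ON A WEIGHTED SUBGRAPH

We first define weighted subgraphs and show that most of their vertices have small leverage. We then analyze the effect of randomly deleting or doubling such vertices. The algorithm and the lower bound come last.

### 3.1 Weighted subgraphs

**DEFINITION 1.** *Let $m_i\ge0$ be multiplicities with $m_i=1$ on $l$, and let $e=\{i\in u:m_i>0\}$. The* weighted subgraph *$W[m]$ has vertices $e\cup l$ and weights $a_{ij}=m_im_jw_{ij}$. We call $m$* admissible *if every vertex of $e$ has a path to $l$ in $W[m]$ and $d_i^m=\sum_jm_jw_{ij}>0$ for all $i\in u$. In this case, $\mathbf f^m$ is the unique function that agrees with $\mathbf f^*$ on $l$ and satisfies*

$$\mathbf f^m_i=\frac1{d^m_i}\sum_jm_jw_{ij}\mathbf f^m_j\qquad\text{for all } i\in u.\tag{1}$$

On $e$, this is the HS of $W[m]$. On $u\setminus e$, it is an average over retained neighbors.

**DEFINITION 2.** *Let $\nu_j=\max_{i\in u}w_{ij}/d_i$. The* coverage number *of $W$ is $\kappa=\max\{1,\sum_{j\in u}\nu_j\}$.*

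Two examples show what to expect. A line graph with differently labeled ends has $\kappa=\Theta(n)$, and no vertex can be removed without a constant error.

For the second example, join two $k$-cliques by a perfect matching, and connect each clique completely to a labeled vertex of its own class. Here $\kappa=O(1)$ and all unlabeled vertices have confidence $2/3$. A uniform sample of $o(\sqrt k)$ vertices is likely to miss every matching edge and report confidence 1. So the vertices must be selected with care.

Fix $\delta,\zeta\in(0,\frac12)$. Let $L_{uu}$ be the unlabeled block of the Laplacian of $W$, and put

$$\chi=\|L_{uu}^{-1}\|\max_{i\in u}d_i,\qquad \Lambda=\log(2nc\chi/\zeta).$$

If $1/\zeta$ and the ratios of nonzero weights are polynomial in $n$, then $\Lambda=O(\log n)$. We write *whp* for failure probability at most $\exp(-10\Lambda)$.

We use Freedman's inequality in the following form [15]. Let $Z_t$ be adapted scalars, or symmetric matrices of order at most $n$, and let $\mathbb E_t$ condition on the past. Suppose that $\|Z_t\|\le R$ and $\|\sum_t\mathbb E_tZ_t^2\|\le\sigma^2$ surely. Then whp all partial sums of $Z_t-\mathbb E_tZ_t$ have norm

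$$O(\sigma\sqrt\Lambda+R\Lambda).\tag{2}$$

### 3.2 Light vertices

The following notation refers to the current admissible $m$. Let $P_{ij}=m_jw_{ij}/d_i^m$ for $i\in u$, and let $Q$ be its $e\times e$ block. Let $D$ be diagonal on $e$ with entries $D_i=m_id_i^m$. Put $L=D(I-Q)$ and $G=L^{-1}$. The entries of $G$ are nonnegative.

For functions on $e\cup l$ and for $v\in e$, define

$$E(\phi,\psi)=\sum_{\{i,j\}}a_{ij}(\phi_i-\phi_j)(\psi_i-\psi_j),\qquad S_v(\phi,\psi)=\sum_ja_{vj}(\phi_j-\bar\phi)(\psi_j-\bar\psi),$$

where $\bar\phi=\sum_jP_{vj}\phi_j$. We write $E(\phi)$ and $S_v(\phi)$ for the quadratic forms. Thus $S_v(\phi)=\min_t\sum_ja_{vj}(\phi_j-t)^2$, which does not depend on $\phi_v$.

Vectors in $\mathbb R^e$ are extended by zero on $l$. On these vectors, $E$ has matrix $L$, and $\sum_vS_v\preceq2L$.

**DEFINITION 3.** *For $v\in e$, let*

$$\operatorname{lev}(v)=\max_{0\ne\phi\in\mathbb R^e}\frac{S_v(\phi)}{E(\phi)},\qquad\alpha(v)=\max_{i\in u}P_{iv}.$$

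*The vertex is* $\lambda$-light *if both numbers are at most $\lambda$.*

**PROPOSITION 1.** *Let $L_v$ be the matrix of the form $\sum_ja_{vj}(\phi_j-\phi_v)^2$ on $\mathbb R^e$, and let $\tau(v)=\operatorname{tr}(L_vQGQ^\top)$. Then*

$$\operatorname{lev}(v)\le2\alpha(v)+\tau(v),\qquad\sum_{v\in e}\tau(v)\le2\sum_{v\in e}\alpha(v).$$

**Proof:** The matrix $H=D^{1/2}QD^{-1/2}$ is symmetric with norm at most 1. The identity $(I-H)^{-1}=I+H+H(I-H)^{-1}H$ gives

$$G\preceq2D^{-1}+QGQ^\top .$$

Substitute this into $\operatorname{lev}(v)=\|S_v^{1/2}GS_v^{1/2}\|$. Since $S_v\preceq\operatorname{diag}(a_{vj})_{j\in e}$, the first term contributes at most $2\max_{j\in e}a_{vj}/D_j\le2\alpha(v)$. Since $S_v\preceq L_v$, the second contributes at most $\tau(v)$. Finally, $\sum_vL_v\preceq2L$, so

$$\sum_v\tau(v)\le2\operatorname{tr}(LQGQ^\top)=2\operatorname{tr}H^2=2\sum_{i,v}Q_{iv}Q_{vi}\le2\sum_v\alpha(v).\qquad\blacksquare$$

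Edge leverages sum to the rank of the Laplacian. By Proposition 1, the vertex leverages of $W$ sum to at most $4\kappa$, however many vertices there are.

### 3.3 Thinning

A *step* at $v$ draws a fresh uniform sign $\xi$ and multiplies $m_v$ by $1+\xi$. So it either deletes or doubles $v$.

**DEFINITION 4.** *A* thinning *is a bounded sequence of steps. Before step $t$, based on the past, the process either stops or chooses $\beta_t>0$ and $\lambda_t\ge1/n$. It then draws a $\lambda_t$-light vertex, giving no vertex probability above $\beta_t$. The thinning has* budget *$\eta$ if surely $\lambda_t\le\eta$ for all $t$ and $\sum_t\beta_t\lambda_t\le\eta$.*

A thinning that is stopped early is still a thinning with the same budget.

**PROPOSITION 2.** *Let a thinning with budget $\eta\le1/(C\Lambda)$ start from an admissible $m^0$, and mark initial quantities by a superscript 0. Then $m$ remains admissible, and whp the following hold at all times.*

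*(a) $\frac12d_i^0\le d_i^m\le2d_i^0$ for all $i\in u$.*

*(b) Every $\phi\in\mathbb R^e$ has an extension $\tilde\phi\in\mathbb R^{e^0}$ with $E^0(\tilde\phi)\le2E(\phi)$. Moreover, $\|G\|\le2\|G^0\|$.*

*(c) If $m^0\equiv1$, then $\sum_{v\in e}\alpha(v)\le4\kappa$.*

**Proof:** Consider a step at $v$. Let $V:\mathbb R^{e\setminus v}\to\mathbb R^e$ fill in the value $\phi_v=\bar\phi$. Then $\hat L=V^\top LV$ is the Schur complement that eliminates $v$, and

$$G=D_v^{-1}\mathbf 1_v\mathbf 1_v^\top+V\hat L^{-1}V^\top.\tag{3}$$

The step multiplies all edges at $v$ by $1+\xi$. It leaves $V$ unchanged and turns $\hat L$ into $\hat L+\xi S_v$. Lightness gives $S_v\preceq\lambda_t\hat L$, so the new matrix is positive definite. Each $d_i^m$ is multiplied by $1+\xi P_{iv}>0$. Hence admissibility is preserved.

Below, each process is stopped when the bound claimed for it first fails.

(a) The ratio $d_i^m/d_i^0$ is a martingale. Its increments are at most $2\lambda_t$, and their conditional second moments are at most $4\beta_t\sum_{v\text{ light}}P_{iv}^2\le4\beta_t\lambda_t$. By (2), it moves by less than $\frac12$.

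(b) Let $J:\mathbb R^e\to\mathbb R^{e^0}$ be the composition of the maps $V$ of all deletions so far. Put

$$M=(L^0)^{1/2}JGJ^\top(L^0)^{1/2},\qquad Y_v=(L^0)^{1/2}JGS_vGJ^\top(L^0)^{1/2}.$$

Initially $M=I$. A step halves or removes the first term of (3). For the second term, $\lambda_t\le\frac12$ gives

$$(\hat L+\xi S_v)^{-1}\preceq\hat L^{-1}+(2\lambda_t-\xi)\hat L^{-1}S_v\hat L^{-1}.$$

Since $S_v\mathbf 1_v=0$, (3) implies $V\hat L^{-1}S_v\hat L^{-1}V^\top=GS_vG$. Therefore

$$M_{\rm new}\preceq M+(2\lambda_t-\xi)Y_v .$$

We have $0\preceq Y_v\preceq\lambda_tM$ for light $v$, and $\sum_vY_v\preceq2M$. While $\|M\|\le2$, the added matrix has norm at most $4\lambda_t$, conditional mean at most $8\beta_t\lambda_tI$, and conditional second moment at most $32\beta_t\lambda_tI$. By (2), $\|M\|$ stays below 2.

This is equivalent both to $J^\top L^0J\preceq2L$ and to $JGJ^\top\preceq2G^0$. Take $\tilde\phi=J\phi$, and note that $G$ is a principal submatrix of $JGJ^\top$.

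(c) The martingale $Z=\sum_{j\in u}m_j\nu_j$ starts at a value of at most $\kappa$. While (a) holds, $\frac12m_v\nu_v\le\alpha(v)\le2m_v\nu_v$. So the increments of $Z$ are at most $2\lambda_t$, with second moments at most $2\beta_t\lambda_tZ$. Since $\kappa\ge1$, (2) gives $Z\le2\kappa$, and the claim follows. ■

Proposition 2 lets us reuse old scores. Suppose that (a) and (b) hold, and that $m_j\le rm_j^0$ for all $j$ and $m_v\le r'm_v^0$. Then $S_v(\phi)\le rr'S_v^0(\tilde\phi)$, and therefore

$$\operatorname{lev}(v)\le2rr'\operatorname{lev}^0(v),\qquad\alpha(v)\le2r'\alpha^0(v).\tag{4}$$

### 3.4 Error in the max norm

Energy bounds alone do not control individual predictions. The next proposition does so, by bounding the variance and the bias of a step.

**PROPOSITION 3.** *Let $m$ be admissible, $\|G\|\sum_{i\in e}D_i\le X$, and $B=\log(nX)$. Fix $\lambda\in[\frac1n,\frac12]$, a class $k$, and $x\in u$. A step at a $\lambda$-light vertex $v$ changes $f^m_x[k]$ by $\xi A_v+R_v(\xi)$, where $A_v$ does not depend on $\xi$ and*

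$$|A_v|+|R_v(\xi)|=O(\lambda B),\qquad\sum_{v}A_v^2=O(\lambda B),\qquad\sum_{v}\max_\xi|R_v(\xi)|=O(\lambda B^2).$$

*Both sums are over the $\lambda$-light vertices.*

**Proof:** Let $f$ and $f'$ be the class-$k$ solutions before and after the step, and let $h=f'-f$. Put $p_j=P_{xj}$ and $g=G\,p|_e\ge0$. Then

$$E(g,\phi)=\langle p,\phi\rangle\qquad\text{for all }\phi\in\mathbb R^e.\tag{5}$$

*Two energy estimates.* For $i\in e$, let $\Gamma_i=\sum_ja_{ij}(f_j-f_i)^2$. Harmonicity gives $\Gamma_i=S_i(f)=\sum_ja_{ij}(f_j^2-f_i^2)$. Since $f$ is 0 or 1 on $l$, the function $f-f^2$ vanishes there, and $L(f-f^2)=\Gamma$. Hence

$$\sum_{i\in e}g_i\Gamma_i=\langle p,f-f^2\rangle\le1.\tag{6}$$

Let $\theta=1/\sum_{i\in e}D_i$ and $\tilde g=g+\theta$. We have $g\le X\theta$. Taking $\phi=\log(1+g/\theta)$ in (5) gives

$$\sum_{\{i,j\}}a_{ij}(g_i-g_j)\log\frac{\tilde g_i}{\tilde g_j}\le\log(1+X)\le B.\tag{7}$$

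*The current through a light vertex.* With $\bar g=\sum_jP_{vj}g_j$, define

$$I_v=\sum_ja_{vj}(g_j-\bar g)^+=\sum_ja_{vj}(\bar g-g_j)^+ .$$

We claim that $I_v=O(\lambda B)$. One of $(g-\bar g)^+$ and $(\bar g-g)^+$ is positive on a set of $P_{v\cdot}$-probability at most $\frac12$. Call it $z$.

Fix $t>0$. Up to a sign and an additive constant, $\min(z,t)$ equals $\psi(g)$, where $\psi:[0,\infty)\to[0,t]$ is nondecreasing and 1-Lipschitz with $\psi(0)=0$. By (5),

$$S_v(\min(z,t))\le\lambda E(\psi(g))\le\lambda E(g,\psi(g))\le\lambda t.$$

A random variable that vanishes with probability at least $\frac12$ has variance at least half of its second moment. So $\sum_{j:z_j\ge t}a_{vj}\le2\lambda/t$. Since $z\le X/D_v$ and $\lambda\ge1/n$,

$$I_v\le\int_0^{X/D_v}\min\{D_v,2\lambda/t\}\,dt=O(\lambda B).$$

*An exact formula for the change.* The step does not alter $P_{v\cdot}$. So $f$, $f'$, and $h$ all equal their $P_{v\cdot}$-averages at $v$, even when $v$ is deleted. The new harmonic equations therefore read $E(f',\phi)+\xi S_v(f',\phi)=0$. As $E(f,\phi)=0$,

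$$E(h,\phi)=-\xi S_v(f',\phi)\qquad\text{for all }\phi\in\mathbb R^e.\tag{8}$$

Equation (1) at $x$ gives $h_x=\langle p,h\rangle+\xi p_v(f'_v-f'_x)$. Combining this with (5) and (8), we get

$$h_x=\xi T_v(f'),\qquad\text{where}\quad T_v(\psi)=p_v(\psi_v-\psi_x)-S_v(\psi,g).$$

We take $A_v=T_v(f)$ and $R_v(\xi)=\xi T_v(h)$.

For any $\psi$, we have $|T_v(\psi)|\le(p_v+I_v)(\max\psi-\min\psi)$. Since $p_v\le\lambda$, the first claim follows. The same bound applies to $T_v(f')$ for every choice of $x$, so

$$\|h\|_\infty=O(\lambda B).\tag{9}$$

Taking $\phi=h$ in (8) gives $S_v(h)\le\lambda E(h)\le\lambda\sqrt{S_v(f')S_v(h)}$. Since $f'=f+h$ and $\lambda\le\frac12$,

$$\sqrt{S_v(h)}\le2\lambda\sqrt{\Gamma_v}.\tag{10}$$

*The variance.* We have $\bar g\le g_v$ because $Lg\ge0$. By the Cauchy–Schwarz inequality with weights $a_{vj}|g_j-\bar g|$,

$$S_v(f,g)^2\le2I_v\sum_ja_{vj}(g_j+g_v)(f_j-f_v)^2.$$

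Sum over light $v$ and use (6). Together with $\sum_vp_v^2\le\lambda$, this proves the second claim.

*The bias.* Here $h$ depends on $v$ and $\xi$, and all bounds hold for both signs. By (9), the terms $p_v|h_v-h_x|$ sum to $O(\lambda B)$. It remains to bound

$$S_v(h,g)=\sum_ja_{vj}(h_j-h_v)(g_j-g_v).$$

Call a pair $(v,j)$ *steep* if $\tilde g_j>2\tilde g_v$. By (7), the sum of $a_{vj}(g_j-g_v)$ over steep pairs is $O(B)$. By (9), these pairs contribute $O(\lambda B^2)$ in total.

Every other pair satisfies $(g_j-g_v)^2\le2\tilde g_v(g_j-g_v)\log(\tilde g_j/\tilde g_v)$. By (10) and two applications of Cauchy–Schwarz, these pairs contribute at most

$$2\lambda\Big(\sum_{v\in e}\tilde g_v\Gamma_v\Big)^{1/2}\Big(\sum_{(v,j)\text{ not steep}}\frac{a_{vj}(g_j-g_v)^2}{\tilde g_v}\Big)^{1/2}\le2\lambda\sqrt2\sqrt{4B}.$$

The last inequality uses (6), $\Gamma_v\le D_v$, and (7). This proves the third claim. ■

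**PROPOSITION 4.** *Let a thinning start from $m\equiv1$ and have budget $\eta\le\delta^2/(C\Lambda^2)$. With probability at least $1-\zeta/2$, its output satisfies $\|\mathbf f_i^m-\mathbf f_i^*\|_\infty\le\delta$ for all $i$.*

**Proof:** The sum $\sum_{i\in u}m_i$ is a nonnegative martingale, so it stays below $4n/\zeta$ with probability at least $1-\zeta/4$. Together with Proposition 2, this gives $\|G\|\sum_iD_i\le X=16n\chi/\zeta$ throughout. Stop the process if this bound fails. Then $B=O(\Lambda)$ at every step.

Fix $x$ and $k$. By Proposition 3, the terms $\xi A_v$ are martingale increments of size $O(\eta\Lambda)$. Their conditional second moments sum to $\sum_tO(\beta_t\lambda_t\Lambda)=O(\eta\Lambda)$. By (2), their total is $O(\sqrt\eta\,\Lambda+\eta\Lambda^2)$ whp.

The terms $|R_v(\xi)|$ have size $O(\eta\Lambda)$, and their conditional means sum to $O(\eta\Lambda^2)$. So their second moments sum to $O(\eta^2\Lambda^3)$, and their total is $O(\eta\Lambda^2)$ whp.

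The two totals add up to at most $\delta$. Take a union bound over $x$ and $k$. ■

### 3.5 Algorithm

Algorithm 1 repeatedly thins the lighter half of the vertices. Scores are recomputed in each round, so a vertex is protected once it becomes important. In the two-clique example, this happens to the endpoints of the last surviving matching edges.

> **Algorithm 1** Subgraph thinning.
>
> **Input:** graph $W$, labeled set $l$, target size $s$
>
> 1. Set $m\equiv1$.
> 2. While $N=|e|$ exceeds $s$:
>    - Compute $\alpha(v)$ and estimates $\tau(v)\le\tilde\tau(v)\le2\tau(v)+1/n$ for all $v\in e$.
>    - Let $Y$ be the $\lceil N/2\rceil$ vertices with the smallest scores $2\alpha(v)+\tilde\tau(v)$.
>    - Draw $\lfloor|Y|/2\rfloor$ vertices of $Y$ uniformly without replacement, and perform a step at each.
>
> **Output:** weighted subgraph $W[m]$

**THEOREM 1.** *Let $W$ be any graph and let $s\ge C\kappa\Lambda^2/\delta^2$. With probability at least $1-\zeta$, Algorithm 1 uses $\operatorname{nnz}(W)\Lambda^{O(1)}$ arithmetic operations and returns an admissible $m$ with $|e|\le s$ and*

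$$\max_i\|\mathbf f_i^m-\mathbf f_i^*\|_\infty\le\delta.$$

**Proof:** For the analysis, stop the algorithm at the first of these events:

- an estimate $\tilde\tau(v)$ is wrong;
- $\sum_v\alpha(v)>4\kappa$;
- Proposition 2(a) or 2(b) fails relative to the start of the current round;
- a completed round deletes fewer than $N/20$ vertices.

By Proposition 1, the scores at the start of a round sum to at most $6\sum_v\alpha(v)+1\le25\kappa$. So all vertices of $Y$ are $(50\kappa/N)$-light. By (4) with $r=2$ and $r'=1$, the undrawn ones remain $(200\kappa/N)$-light during the round.

We may take $\beta_t=2/|Y|$, and these numbers sum to at most 1 over the round. Thus the round is a thinning with budget $200\kappa/N$. Since $N$ decreases geometrically, the entire stopped run is a thinning with budget $4000\kappa/s$.

Proposition 2, applied to the run and to each round, excludes the second and third events whp. A round flips at least $N/5$ fair coins, so a Chernoff bound excludes the fourth. There are $O(\log n)$ rounds, and Proposition 4 bounds the error.

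It remains to compute correct estimates whp, which we do as in [13]. Write $L=U^\top U$, where $U$ is the weighted incidence matrix, and let $b_{vj}=(\mathbf 1_v-\mathbf 1_j)|_e$. Then

$$\tau(v)=\sum_ja_{vj}\|UGQ^\top b_{vj}\|^2 .$$

A scaled random sign matrix $\Pi$ with $O(\Lambda)$ rows preserves all these squared norms within a factor of $1\pm\frac1{10}$ whp. Forming $\Pi UGQ^\top$ takes $O(\Lambda)$ linear solves in $L$. A solve to relative error $\epsilon$ in the energy norm takes $\operatorname{nnz}(W)\log^{O(1)}n\cdot\log(1/\epsilon)$ expected operations [14], and restarting slow solves gives a bound whp.

Finally, $Q^\top L_vQ\preceq Q^\top LQ\preceq L$, so solver errors are not amplified. Taking $\epsilon=(n\Lambda)^{-C}$ and rescaling by a constant gives the required estimates. ■

In particular, for any level $\varepsilon$, thresholding $\mathbf f^m$ finds every prediction with confidence above $\varepsilon+\delta$ and none with confidence below $\varepsilon-\delta$. The conditioning of the graph enters only through $\log\chi$.

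### 3.6 Lower bound

The size in Theorem 1 cannot be improved beyond the factor $\Lambda^2$, even if the labels are known and the multiplicities are arbitrary nonnegative reals.

**PROPOSITION 5.** *For every integer $r\ge1$ and $\delta\in(0,\frac12)$, there is a two-class problem with $\kappa=3r$, $n=O(r/\delta^2)$, and $\chi=O(1)$ in which every admissible $m$ with error at most $\delta$ has $|e|\ge r/(257\delta^2)$.*

**Proof:** Take $r$ disjoint copies of the following graph. Let $q\in[\delta^{-2},2\delta^{-2})$ be a power of two, and fix a Hadamard matrix of order $q$ whose first row is constant.

Create vertices $y_j^+$ and $y_j^-$ for $j\le q$. Join them with weight $q-1$ to labeled vertices of classes 1 and 2, respectively. For each $\sigma$ that is a nonconstant row or its negative, create a vertex $x_\sigma$ with unit edges to all $y_j^{\sigma_j}$.

Each copy contributes 3 to $\kappa$. Degrees of unlabeled vertices are comparable and walks are absorbed in $O(1)$ expected steps, so $\chi=O(1)$. The class-1 solution is $\frac12$ at $x_\sigma$ and $\frac12\pm\frac14$ at $y_j^\pm$.

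Let $\mu_j$ be the total multiplicity of $y_j^+$ and $y_j^-$. Admissibility gives $\mu\ne0$. By (1) and the error bound,

$$\Big|\sum_j\sigma_j\,m_{y_j^{\sigma_j}}\Big|\le8\delta\|\mu\|_1 .$$

Subtracting the sums for $\sigma$ and $-\sigma$ yields $|\langle\sigma,\mu\rangle|\le16\delta\|\mu\|_1$. By Parseval's identity, $q\|\mu\|_2^2\le(1+256q\delta^2)\|\mu\|_1^2$. So the support of $\mu$ has size at least $\|\mu\|_1^2/\|\mu\|_2^2\ge1/(257\delta^2)$. ■

## 4. SIMILARITY GRAPHS

We now bound $\kappa$ for the Gaussian kernel. We then show that in many graphs no scores are needed, so the subgraph can be chosen without reading any edges.

### 4.1 Gaussian kernels

**PROPOSITION 6.** *Let $w_{ij}=\exp[-\operatorname{dist}(i,j)^2/(2\sigma^2)]$ for distinct points of any metric space, with any $\gamma\ge0$. If $u$ can be partitioned into $M$ sets of diameter at most $\sigma/\sqrt{\log n}$, then $\kappa=O(M)$.*

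**Proof:** It suffices to show that $\sum_{j\in u}\max_{i\in A}w_{ij}/d_i=O(1)$ for each set $A$. This is immediate for singletons. Otherwise, $d_i\ge\exp(-\frac12)$ on $A$.

Let $k_{ij}$ be the kernel, with $k_{ii}=1$. For $i,i'\in A$ and every point $j$,

$$k_{ij}\le\exp(\tfrac52)\,k_{i'j}+n^{-2}.$$

The first term suffices when $\operatorname{dist}(i,j)\le2\sigma\sqrt{\log n}$, and the second suffices otherwise. Summing over $j$ shows that the degrees in $A$ agree within a constant factor. Hence, for a fixed $i'\in A$, we have $\max_{i\in A}w_{ij}/d_i=O((k_{i'j}+n^{-2})/d_{i'})$. These bounds sum to $O(1)$. ■

So $O(M\Lambda^2/\delta^2)$ weighted examples suffice, for any distribution of the data. The radius of the cover does not shrink with $\delta$.

### 4.2 Uniform samples

**DEFINITION 5.** *Partition the vertices, apart from the sink, into* cells. *Two cells are* linked *if all weights between their distinct members are at least $1/K$. The graph is* $(K,q)$-locally connected *if, ignoring the sink, all weights are at most 1 and some partition has these properties:*

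- *Every cell has at least $q$ vertices and is linked to itself.*
- *Each $v\in u$ and its neighbors lie in a family of at most $K$ cells. This family is connected by links, and its cell sizes agree within a factor of $K$.*

**PROPOSITION 7.** *Keep each unlabeled vertex independently with probability $\rho=2^{-r}$, for an integer $r\ge0$, and give it multiplicity $1/\rho$. With probability at least $1-\zeta$, the error is at most $\delta$ at every vertex in either of these cases:*

*(i) All unlabeled vertices of $W$ are $\lambda$-light, $\lambda\ge1/n$, and $\rho^2\ge C\lambda\Lambda^3/\delta^2$.*

*(ii) $W$ is $(K,q)$-locally connected and $\rho q\ge CK^5\Lambda^3/\delta^2$.*

**Proof:** Generate the sample in $r$ rounds. Each round performs a step at every surviving vertex, in random order. Then $\sum_t\beta_t\le1+\log n$ within a round, and multiplicities in round $k$ are at most $2^k$. As before, we stop if a bound used below fails.

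(i) By Proposition 2 and (4), all vertices are $(2\cdot4^k\lambda)$-light in round $k$. The budget is $O(\lambda\Lambda/\rho^2)$, so Proposition 4 applies.

(ii) For a cell $A$, the mass $m(A)=\sum_{j\in A}m_j$ is a martingale with increments at most $1/\rho$. Reveal each drawn vertex before its sign. While $m(A)\le2|A|$, the conditional second moments sum to at most $2|A|/\rho$. By (2), whp $\frac12|A|\le m(A)\le2|A|$ throughout.

It follows that $d_i^m\ge(q/2-1/\rho)/K$, and so $\alpha(v)\le4Km_v/q$.

To bound the leverage, fix $\phi\in\mathbb R^e$. Let $\phi_A$ be its $m$-weighted mean on $A$, and let $s_A=\sum_{j\in A}m_j(\phi_j-\phi_A)^2$. The edges inside $A$, between linked cells $A$ and $A'$, and to the sink give

$$m(A)s_A\le KE(\phi),\qquad m(A)m(A')(\phi_A-\phi_{A'})^2\le KE(\phi),\qquad\gamma\,m(A)\phi_A^2\le E(\phi).$$

Let $t$ be the mean on the cell of $v$, and let $q'\ge q$ be the smallest cell size in its family. Following at most $K$ links, we get $(\phi_A-t)^2\le4K^3E(\phi)/q'^2$ for each cell of the family. Summing over these cells,

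$$S_v(\phi)\le m_v\Big[\gamma t^2+\sum_A\big(s_A+m(A)(\phi_A-t)^2\big)\Big]=O(K^5m_v/q)\,E(\phi).$$

So all vertices are $O(K^52^k/q)$-light in round $k$. The budget is $O(K^5\Lambda/(\rho q))$, and Proposition 4 applies. ■

For instance, draw points from $[0,1]^d$ with any density bounded above and below, and connect points within distance $h$. When $nh^d\gg\log n$, a grid of small cubes gives $K=O(1)$ and $q=\Theta(nh^d)$, with constants depending on $d$ and the density bounds. A subsample in which each vertex has $O(\Lambda^3/\delta^2)$ unlabeled neighbors then reproduces the HS. This number has no factor of $h^{-2}$, and the density need not be continuous.

## 5. GREEDY ε-SUBGRAPHS

The greedy method of [7] starts from $l$ and its neighbors. It repeatedly solves for the HS and adds the neighbors of the core. Its authors asked whether the output is comparable in size to the smallest $\varepsilon$-subgraph. The answer changes at $\varepsilon=1/c$.

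**PROPOSITION 8.** *Let $\gamma>0$, and let every vertex have at most $\Delta$ neighbors, ignoring the sink. If $0<\varepsilon<1/c$, the greedy subgraph is at most*

$$\frac{\Delta+1}{\varepsilon^2(1-c\varepsilon)^2}$$

*times as large as any $\varepsilon$-subgraph. If $1/c<\varepsilon<1$, it can be exponentially larger, even with $\Delta=c+1$.*

**Proof:** Let $C_t$ be the unlabeled vertices that were in the core in at least one of the first $t$ iterations. Let $E_t$ be the energy of the $t$-th subgraph, without sink edges. Define $\Psi_0=0$ and

$$\Psi_t=\min\Big\{E_t(\phi)+\gamma\sum_{i\in C_t}\phi_i^2:\ \phi=1\text{ on the labeled examples}\Big\}.$$

The minimizer is the probability of reaching a label when only $C_t$ is joined to the sink. It dominates the confidence in iteration $t$, so it exceeds $\varepsilon$ on $C_t\setminus C_{t-1}$. Using it as a candidate for $\Psi_{t-1}$ gives $\Psi_t\ge\Psi_{t-1}+\gamma\varepsilon^2|C_t\setminus C_{t-1}|$. Hence $\gamma\varepsilon^2|C_t|\le\Phi$, where $\Phi$ is the same minimum on the entire graph with $u$ in place of $C_t$.

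Now take any $\varepsilon$-subgraph, with $N$ unlabeled vertices, and let $F$ be the sum of its $c$ class solutions. The regularized energy of $F$ on this subgraph is at most that of the constant 1, which is $\gamma N$. The function $(F-c\varepsilon)^+/(1-c\varepsilon)$ vanishes off the core, so extending it by zero adds no energy. Thus $\Phi\le\gamma N/(1-c\varepsilon)^2$. The greedy output consists of the labeled examples, the final $C_t$, and their neighbors. This proves the first claim.

For the second claim, take a complete binary tree of depth $r$ with unit weights. Join its root to a class-1 vertex with weight $\omega$. Join one leaf by a unit edge to a vertex $b$, which has unit edges to one labeled vertex of each class.

Consider the subgraph on the labels, $b$, and the path from the root to that leaf. Its unlabeled vertices have confidence at most $1/c+O(\omega r)$. For small $\omega$, it is an $\varepsilon$-subgraph with $r+c+3$ vertices. For sufficiently small $\gamma$, all tree vertices explored by the greedy method stay confident until the leaves are added. So its output contains the whole tree. ■

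## 6. CONCLUSIONS

We showed that $\tilde O(\kappa/\delta^2)$ weighted unlabeled examples determine all harmonic predictions within $\delta$, on any graph, and that this number is nearly optimal. The proof rests on two facts. Vertex leverages sum to $O(\kappa)$, and the errors from thinning light vertices accumulate only logarithmically in the conditioning of the graph.

Some limits remain. Theorem 1 gives no compression in graphs of bounded degree such as the line graph, where none is possible. Algorithm 1 reads the whole graph, keeps all labeled vertices, and needs to know which vertices are labeled. We do not know whether the factor $\Lambda^2$ can be reduced, or whether one subgraph can serve labeled sets that are chosen later.
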